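# Learning to Stabilize Linear Systems has a Sharp Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to stabilize an unknown non-explosive linear system from one trajectory. Tsiamis, Ziemann, Morari, Matni and Pappas considered systems with norm at most $M$, coupling at least $\mu$ and controllability index $\kappa$. They proved a lower bound of order $\mu^{-2\kappa}$, using singular noise and $\mu<1$, and an upper bound with a larger exponent. We close this gap. Up to factors polynomial in the state dimension $n$, the minimax sample complexity is $\beta^{2\kappa}$, where $\beta$ is the larger root of $\mu\beta^2-(M+1)\beta+\mu/M=0$. The upper bound holds for all $\kappa\le n$. The matching lower bound holds for all $\kappa\le n$ if $M=1$, and for $n$ at least polynomial in $\kappa$ if $M>1$, where some restriction on $n$ is necessary. All our hard instances have isotropic noise. Strong coupling does not remove the difficulty: for every $\mu<M$, two-input systems can require exponentially many samples. Finally, the worst-case sample complexity is linear in the inverse of the least singular value of the controllability Gramian, again up to polynomial and logarithmic factors.

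## 1 Introduction

Consider a stochastic linear system
$$S:\qquad x_{t+1}=Ax_t+Bu_t+Hw_t,\tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$ and disturbance $w_t\in\mathbb R^r$. When $A,B,H$ are unknown, a controller has to be computed from data. The most basic requirement on it is closed-loop stability.

**Sample Complexity of Stabilization.** A learner excites (1) for $N$ steps with inputs of power at most $\sigma_u^2$ and returns a gain $\hat K_N$. It must achieve $\rho(A+B\hat K_N)<1$ with probability at least $1-\delta$. Tsiamis et al. (2022) showed that this can be hard for underactuated systems. Their class consists of non-explosive systems with norm bound $M$ and controllability index $\kappa$, whose successive groups of states are coupled with strength at least $\mu$. Their lower and upper bounds on the required $N\sigma_u^2$ are
$$\frac{(1-\mu)^2}{2}\,\mu^{-2\kappa}\log\frac1{3\delta}\quad(\mu<1)\qquad\text{and}\qquad \mathrm{poly}\big((M/\mu)^\kappa,M^\kappa,n,\log 1/\delta\big).\tag{2}$$

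These bounds are exponentially far apart, and the authors left several questions open. *What is the correct exponent, and does it involve $M$? Can learning be hard when $\mu\ge1$, or when the noise has full rank? How does the sample complexity scale with the controllability Gramian?*

The answers are expressed through the number
$$\beta(M,\mu)\triangleq\frac{M+1+\sqrt{(M+1)^2-4\mu^2/M}}{2\mu}.\tag{3}$$
We make three contributions.

**Sharp Lower Bounds.** We replace the base $1/\mu$ in (2) by $\beta(1,\mu)=(1+\sqrt{1-\mu^2})/\mu$ for all $n$ and $\kappa$. When $n/\kappa$ is large, we raise it to $\beta(M,\mu)$. The noise is isotropic, and the bounds hold even if the learner is told $A$.

**Hardness under Strong Coupling.** For every $\mu<M$ and $\kappa\le n-1$, the sample complexity is exponential in $\kappa$. At $\mu=M$ it is polynomial in $n$. The transition therefore occurs at $\mu=M$ rather than at $\mu=1$.

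**Matching Upper Bounds.** Least squares followed by one Riccati equation succeeds with a sample size that is nearly linear in the norm of the inverse Gramian. Together with a sharp Gramian estimate, this gives the rate $\beta^{2\kappa}$.

### 1.1 Related Work

**Hardness of Stabilization.** Zeng et al. (2023) obtained a lower bound of order $((a-1)/2v)^{2n}$ under isotropic noise by perturbing $B$. Their single-input example has coupling $v<(a-1)/2$ and an eigenvalue $a>1$. It allows $v\ge1$, but it is explosive and lies outside the class in (2). Zeng, Ozay and Sznaier (2026) showed that one dynamic controller stabilizes both systems of that example, whereas sign ambiguities defeat linear dynamic feedback. We use the sign test at $z=1$ of Tsiamis et al. (2022) and, like Zeng et al. (2023), we perturb only $B$.

**Identification and Gramians.** Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) analyzed least squares for non-explosive systems. Our statistical analysis follows the self-normalized approach of the latter. The Gramian estimate behind (2) comes from Tsiamis and Pappas (2021) and has base $3M/\mu$. For bounded deterministic errors, Peregudin and Dinh (2026) showed that short experiments tolerate errors proportional to the least singular value of the controllability matrix. They also normalize coordinates by the Gramian. Their constant comes from a compactness argument in fixed dimension, while we need polynomial dependence on $n$.

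**Controller Design.** Exponentially weighted LQR is due to Anderson and Moore (1969). Data-dependent penalties, including the inverse sample covariance, are used to regularize data-driven LQR (De Persis and Tesi, 2021; Zhao, Chiuso and Dörfler, 2025). Our algorithm combines these two ideas.

**Polynomial Methods.** We rely on classical tools: Geronimus polynomials and the insertion of a point mass (see Simon, 2005), Faber polynomials (see Curtiss, 1971), and small polynomials with a prescribed zero (Halász, 1983). It is known that the early steps of the Arnoldi process are compatible with any spectrum (Greenbaum, Pták and Strakoš, 1996; Duintjer Tebbens and Meurant, 2012). Lemma 2 below is a statement of this kind that also controls the norm and the subdiagonal.

### 1.2 Notation

We write $X'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, and $\|x\|_P^2=x'Px$. The symbol $\oplus$ forms block-diagonal matrices. Coordinate vectors are $e_0,e_1,\dots$, and scalar matrix entries are indexed from zero. A matrix $T$ is *Hessenberg* if $T_{ij}=0$ for $i>j+1$.

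## 2 Problem Statement

We adopt the setting of Tsiamis et al. (2022). The initial state is $x_0=0$, and the $w_t\sim\mathcal N(0,I_r)$ are independent.

**Assumption 1.** We have $\|A\|,\|B\|,\|H\|\le M$ for some $M\ge1$, and $\rho(A)\le1$. The matrices $B$ and $H$ have full column rank.

An exploration policy $\pi$ chooses $u_t$ from the states and inputs observed so far, possibly at random.

**Assumption 2.** The policy satisfies $\mathbb E_{S,\pi}\|u_t\|^2\le\sigma_u^2$ for all $t$.

**Definition 1 (Minimax sample complexity).** For a class $\mathscr C$ of systems and $0<\delta<1/3$, let $N^*(\mathscr C,\delta)$ be the least $N$ for which some policy obeying Assumption 2 and some function $\hat K_N$ of the data achieve
$$\sup_{S\in\mathscr C}\mathbb P_{S,\pi}\big(\rho(A+B\hat K_N)\ge1\big)\le\delta.\tag{4}$$

**Problem 1.** At what exponential rate does $N^*$ grow with the degree of underactuation? For which classes is it polynomial in $n$?

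## 3 Classes of Robustly Coupled Systems

Let $\mathcal C_k=[B\ \ AB\ \cdots\ A^{k-1}B]$, and let $\Gamma_k=\mathcal C_k\mathcal C_k'$ be the controllability Gramian. The controllability index $\kappa$ is the least $k$ with $\Gamma_k\succ0$. We use the following standard representation (see Tsiamis et al., 2022, Proposition 1).

**Proposition 1 (Staircase form).** If $(A,B)$ has index $\kappa$ and $B$ has full column rank, then in a suitable orthonormal basis
$$B=\begin{bmatrix}B_1\\0\\\vdots\\0\end{bmatrix},\qquad A=\begin{bmatrix}A_{1,1}&A_{1,2}&\cdots&A_{1,\kappa}\\A_{2,1}&A_{2,2}&\cdots&A_{2,\kappa}\\&\ddots&\ddots&\vdots\\0&&A_{\kappa,\kappa-1}&A_{\kappa,\kappa}\end{bmatrix},\tag{5}$$
where $B_1$ is invertible and each $A_{i+1,i}$ has full row rank.

In any representation of this form, the first $i$ blocks span the range of $\mathcal C_i$. Hence the number of blocks is the index, and the singular values of $B_1$ and $A_{i+1,i}$ do not depend on the basis.

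**Definition 2 (Robust coupling; Tsiamis et al., 2022).** The pair $(A,B)$ is $\mu$-robustly coupled if $B_1B_1'\succeq\mu^2I$ and $A_{i+1,i}A_{i+1,i}'\succeq\mu^2I$ for all $i$. We denote by $\mathscr C^\mu_{n,\kappa}$ the class of such systems that have dimension $n$ and index $\kappa$ and satisfy Assumption 1.

The class does not fix the number of inputs, and it is empty unless $\mu\le M$. The number $\beta=\beta(M,\mu)$ in (3) is the larger root of
$$\mu\beta^2-(M+1)\beta+\mu/M=0.\tag{6}$$
The left side of (6) equals $\mu/M-M/\mu\le0$ at the point $M/\mu$. Together with (3), this gives
$$M/\mu\le\beta<(M+1)/\mu.$$
Moreover, $\beta=1$ exactly when $\mu=M$.

## 4 Difficulty of Stabilization

**Theorem 1 (Sharp Lower Bounds).** Fix $M\ge1$ and $0<\mu<M$. There are $c,C>0$, depending only on $M$ and $\mu$, with the following property. Let Assumption 2 hold, and suppose that (4) is achieved on the systems of $\mathscr C^\mu_{n,\kappa}$ that have $H=I_n$.

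**(a)** If $\mu<1$ and $1\le\kappa\le n$, then
$$N\sigma_u^2\ge\frac1{2\mu^2}\left(\frac{1+\sqrt{1-\mu^2}}{\mu}\right)^{2\kappa-2}\log\frac1{3\delta}.$$

**(b)** If $0<\epsilon\le1$, $\kappa\ge2$ and $n\ge C\kappa/\epsilon^4$, then
$$N\sigma_u^2\ge c\,\epsilon\,e^{-\epsilon\kappa}\,\beta(M,\mu)^{2\kappa}\log\frac1{3\delta}.$$

**(c)** If $2\le\kappa\le n-1$, then
$$N\sigma_u^2\ge c\,e^{c\kappa}\log\frac1{3\delta}.$$

Part (a) covers the whole parameter range of the lower bound in (2). It improves that bound by the factor $(1+\sqrt{1-\mu^2})^{2\kappa-2}/(1-\mu)^2$. Part (b) with $\epsilon=1/\kappa$ gives order $\beta^{2\kappa}/\kappa$ for $n\ge C\kappa^5$, so $M$ does enter the rate. Part (c) with $\kappa=n-1$ gives two-input systems that need exponentially many samples in $n$, however close $\mu$ is to $M$.

All three parts use the same mechanism.

**Lemma 1 (Reflecting a Marginal Mode).** Let $(A,B,I_n)\in\mathscr C^\mu_{n,\kappa}$, and let $\ell$ be a unit vector with $A\ell=A'\ell=\ell$. Put $R=I-2\ell\ell'$. Then $(A,RB,I_n)\in\mathscr C^\mu_{n,\kappa}$, and achieving (4) on these two systems requires
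$$N\sigma_u^2\ge\frac1{2\|B'\ell\|^2}\log\frac1{3\delta}.$$

The mode $\ell'x_t$ is a random walk with drift $\pm\ell'Bu_t$, and the learner must find the sign. Noise in the other coordinates does not help. Our task is to make $\|B'\ell\|$ as small as robust coupling permits.

**Remark 1 (Dynamic controllers).** Lemma 1 and Theorem 1 remain true if the learner may return any finite-order linear time-invariant controller. The proof in Appendix C.1 covers this case.

### 4.1 Sketch of Lower Bound Proof

For $0<\nu<1$ and $\alpha=\sqrt{1-\nu^2}$, define $G\in\mathbb R^{(k+1)\times k}$ by a chain of plane rotations:
$$f_0=e_0,\qquad Ge_j=\nu e_{j+1}-\alpha f_j,\qquad f_{j+1}=\alpha e_{j+1}+\nu f_j\qquad(0\le j<k).\tag{7}$$
The matrix $[G\ \ f_k]$ is orthogonal and Hessenberg, with subdiagonal $\nu$. It fixes a vector whose entries grow like $\beta(1,\nu)^j$. This gives part (a).

For $M>1$, scaling the chain by $M$ and taking $\nu=\mu/M$ produces the growth rate $\beta(M,\mu)$. The scaled matrix is explosive, however. We repair this by appending states that move every eigenvalue to zero and barely change the norm.

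**Lemma 2 (Nilpotent Continuation).** Let $k\ge1$, and let $G\in\mathbb R^{(k+1)\times k}$ be any Hessenberg matrix with $\|G\|\le1$ and subdiagonal entries at least $\nu>0$. Let $0<\varepsilon\le1$ and
$$m\ge7k\,(1+\log(1/\nu))/\varepsilon^4.$$
There is a real nilpotent Hessenberg matrix of size $k+m$ and norm at most $e^{5\varepsilon}$ whose first $k$ columns are those of $G$, padded with zeros. Its other subdiagonal entries are at least $1$.

We then add a decoupled eigenvalue at $1$ and choose $B$ almost orthogonal to its eigenvector. Appendix C gives the full proof.

### 4.2 Sample complexity upper bounds

The upper bound in (2) multiplies the cost of identification by the inverse square of a robustness margin. Both can be exponentially large. We avoid this product by measuring the estimation error and the control cost in the same data-dependent norm.

**Theorem 2 (Linear Dependence on the Inverse Gramian).** Let $\rho(A)\le1$, $p,r\le n$ and $\Gamma_k\succ0$. Put
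$$g^2=\|H'\Gamma_k^{-1}H\|,\qquad L=k\big(n\lceil n\log 2n\rceil+1\big).$$
The algorithm of Appendix D.1 satisfies Assumption 2. For $0<\delta<1/3$, it returns a stabilizing gain with probability at least $1-\delta$ whenever
$$N\ge C_0\,nL^3\Big(1+\frac{pg^2}{\sigma_u^2}\Big)\Big(n\log N+\log\frac1\delta\Big),\tag{8}$$
where $C_0$ is a universal constant.

No bound on $\|A\|$ or $\|B\|$ is needed here. For robustly coupled systems, Theorem B.1 shows that $\sigma_{\min}^{-1}(\Gamma_\kappa)\le36\kappa^2\beta^{2\kappa}$. This leads to the following.

**Theorem 3 (Matching Upper Bounds).** Let $0<\mu\le M$ and $X=1+M^2\beta^{2\kappa}/\sigma_u^2$. For a universal polynomial and all $\kappa\le n$,
$$N^*(\mathscr C^\mu_{n,\kappa},\delta)\le\mathrm{poly}(n)\,X\log(2X/\delta).$$
The algorithm does not need to know $M$, $\mu$ or $\kappa$.

Theorems 1 and 3 together answer Problem 1.

**Corollary 1 (Rate and Threshold).** Fix $M,\mu,\sigma_u,\delta$, and write $N^*=N^*(\mathscr C^\mu_{n,\kappa},\delta)$.

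1. Let $n\to\infty$ with $\log n=o(\kappa)$. If $M=1$, or if $n/\kappa\to\infty$, then $(N^*)^{1/(2\kappa)}\to\beta(M,\mu)$.
2. Let $\kappa=\kappa(n)\le n-1$. Then $N^*$ is polynomially bounded in $n$ if and only if $\mu=M$ or $\kappa=O(\log n)$.

*Proof.* Theorem 3 gives all upper bounds, and also settles $\mu=M$, where $\beta=1$. For $\mu<M$, the lower bound in the first claim follows from Theorem 1(a) if $M=1$, and otherwise from Theorem 1(b) with $\epsilon$ arbitrarily small. The second claim uses Theorem 1(c). ∎

**Remark 2 (The Gramian exponent).** Theorem 2 involves $\sigma_{\min}^{-1}(\Gamma_\kappa)$ to the first power, up to a logarithm. No smaller power is possible with a $\mathrm{poly}(n)$ prefactor. To see this, take $M=1$ and $\kappa=n$, and compare Theorem 1(a) with Theorem B.1.

**Remark 3 (Extra states are needed).** The condition on $n$ in Theorem 1(b) cannot simply be dropped. For $\kappa=n$ and $M>1$, Theorems 2 and B.1 give an upper bound with base $(M+1/M)/\mu$. At $M=2$, $\mu=1$ this equals $2.5$, whereas $\beta=(3+\sqrt7)/2>2.8$.

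## 5 Conclusion

For non-explosive robustly coupled systems, $\beta(M,\mu)$ is the smallest base $b$ for which $\mathrm{poly}(n)\,b^{2\kappa}$ samples always suffice. The difficulty persists under isotropic noise and for every coupling strength below the norm bound.

Some finer questions remain. For $M>1$ and $n=O(\kappa)$ we have not determined the exact base. For single-input systems with $\mu\ge1$, we prove hardness only when $\mu\le\sqrt2$ and $M\ge6$ (Appendix C.5). We have not optimized the polynomial factors.

---

## Appendix A. Preliminaries

We collect the standard facts used below.

**Minimum energy.** If $\Gamma_k\succ0$, then
$$h'\Gamma_k^{-1}h=\min\Big\{\sum_{j<k}\|v_j\|^2:\ h=\sum_{j<k}A^jBv_j\Big\}.\tag{A.1}$$

**Weighted LQR.** Write $z_t=(x_t,u_t)$ and $\Theta=[A\ \ B]$. For $W\succ0$ and $\gamma>0$, consider minimizing $\sum_{t\ge0}\gamma^t\|z_t\|_W^2$ subject to $x_{t+1}=\Theta z_t$. This is ordinary LQR for $\sqrt\gamma\,\Theta$. If the value is finite for every $x_0$, then it equals $\|x_0\|_P^2$ with $P\succ0$ and is attained by a static gain $K$. Moreover,
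$$\|x\|_P^2=\|z\|_W^2+\gamma\|\Theta z\|_P^2\qquad\text{for }z=(x,Kx).\tag{A.2}$$

**Self-normalized sums.** Let $\xi_t$ be $\mathcal F_{t-1}$-measurable, and let $\eta_t\sim\mathcal N(0,I_q)$ be $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Put $V=I+\sum_t\xi_t\xi_t'$. With probability at least $1-\delta$,
$$\Big\|V^{-1/2}\sum_t\xi_t\eta_t'\Big\|^2\le4\log\det V+8\log(5^q/\delta).\tag{A.3}$$
This is Theorem 1 of Abbasi-Yadkori et al. (2011), applied over a $1/2$-net of the unit sphere of $\mathbb R^q$.

**Gaussian matrices.** A $J\times d$ standard Gaussian matrix with $J\ge d$ has least singular value at least $\sqrt J-\sqrt d-\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$ (Davidson and Szarek, 2001).

**Schwarz–Pick.** If $f$ is analytic on the unit disk, $|f|\le1$ and $|f(0)|\ge\nu$, then
$$|f(s)|\ge\frac{\nu-|s|}{1-\nu|s|}\qquad(|s|<1).\tag{A.4}$$

## Appendix B. Gramian Bounds for Robustly Coupled Systems

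**Theorem B.1 (Gramian lower bound).** Every system in $\mathscr C^\mu_{n,\kappa}$ satisfies
$$\sigma_{\min}^{-1/2}(\Gamma_\kappa)\le6\kappa\beta^\kappa.$$
If $\kappa=n$ and $M>1$, then also $\sigma_{\min}^{-1/2}(\Gamma_n)\le\frac1{M-1}\big(\frac{M+1/M}{\mu}\big)^n$.

*Proof.* For $\kappa=1$, both claims follow from $\Gamma_1\succeq\mu^2I$. Let $\kappa\ge2$ and work in the basis (5).

**Step a) A polynomial identity.** Let the columns of $W_i$ be an orthonormal basis of the row space of $A_{i+1,i}$. Define the isometry
$$W(\xi_1,\dots,\xi_{\kappa-1})=(W_1\xi_1,\dots,W_{\kappa-1}\xi_{\kappa-1},0).$$
Let $\Pi$ delete the first block of a state, and put $D=\Pi AW$ and $J=\Pi W$. The matrix $D$ is block upper triangular and $\|D\|\le M$. Its $\kappa-1$ diagonal blocks $A_{i+1,i}W_i$ are square, with singular values at least $\mu$. The matrix $J$ is supported on the first block superdiagonal, and $\|J\|\le1$.

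Fix a real unit vector $h$. Since $(D^{-1}J)^{\kappa-1}=0$, the vector
$$x(z)=W(D-zJ)^{-1}\Pi h$$
is a real polynomial of degree at most $\kappa-2$. By construction, $\Pi(h-(A-zI)x(z))=0$. Therefore
$$h=(A-zI)x(z)+Bv(z)\tag{B.1}$$
for a real polynomial $v(z)=\sum_{j<\kappa}v_jz^j$.

Multiply the coefficient of $z^j$ in (B.1) by $A^j$ and sum over $j$. The terms involving $x$ telescope, leaving $h=\sum_jA^jBv_j$. By (A.1) and Parseval's identity,
$$h'\Gamma_\kappa^{-1}h\le\max_{|z|=1}\|v(z)\|^2.\tag{B.2}$$

**Step b) Scaling the superdiagonals.** For a block upper triangular $Y$, let $Y[s]$ have blocks $s^{j-i}Y_{ij}$. This operation respects products and inverses. For $|s|=1$ it is a unitary similarity, so the maximum principle gives $\|D[s]\|\le M$ for $|s|\le1$.

For a complex unit vector $\xi$, put $\eta=D[0]\xi/\|D[0]\xi\|$. Applying (A.4) to $\eta^*D[s]\xi/M$ with $\nu=\mu/M$ gives
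$$\sigma_{\min}(D[s])\ge\psi(|s|),\qquad\psi(a)\triangleq M\,\frac{\mu-Ma}{M-\mu a}.$$
If $\mu<M$, then $\psi$ is decreasing and $\psi(1/\beta)=1/\beta$ by (6). If $\mu=M$, then $\psi\equiv M$. In both cases $\psi\ge1/\beta$ on $[0,1/\beta)$.

Let $a=(1-1/\kappa)/\beta$. For $|z|=1$ and $|s|=a$,
$$\sigma_{\min}(D[s]-zJ[s])\ge\frac1\beta-a=\frac1{\kappa\beta}.$$
With $Y=(D-zJ)^{-1}$, the polynomial $s\mapsto Y[s]$ thus has norm at most $\kappa\beta$ on $|s|=a$. Its degree is at most $\kappa-2$. The maximum principle for $s^{-(\kappa-2)}Y[s]$ on $|s|\ge a$ yields
$$\|Y\|=\|Y[1]\|\le a^{-(\kappa-2)}\kappa\beta\le e\kappa\beta^{\kappa-1}.$$
Since $1/\mu\le\beta$ and $(M+1)/\mu\le2\beta$, identity (B.1) gives
$$\|v(z)\|\le\frac{1+(M+1)e\kappa\beta^{\kappa-1}}{\mu}\le(1+2e\kappa)\beta^\kappa\le6\kappa\beta^\kappa.$$
The first claim follows from (B.2).

**Step c) One input.** If $\kappa=n$, all blocks are scalars. Multiply (B.1) on the left by $e_{n-1}'\operatorname{adj}(zI-A)$. The term containing $x(z)$ vanishes, because the last entry of $x(z)$ is zero. Also $e_{n-1}'\operatorname{adj}(zI-A)B=B_1\prod_iA_{i+1,i}$. Hence
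$$|v(z)|\le\mu^{-n}\|\operatorname{adj}(zI-A)\|.$$

For $|z|=1$, put $T=A/M$ and $\zeta=z/M$. By von Neumann's inequality, $(\zeta I-T)(I-\bar\zeta T)^{-1}$ is a contraction, and so is its adjugate. Using $\rho(T)\le1/M$,
$$\|\operatorname{adj}(zI-A)\|\le M^{n-1}\|\operatorname{adj}(I-\bar\zeta T)\|\le M^{n-1}\frac{|\det(I-\bar\zeta T)|}{1-1/M}\le\frac{(M+1/M)^n}{M-1}.$$
The second claim follows from (B.2). ∎

## Appendix C. Lower Bounds for Stabilization

### C.1 Proof of Lemma 1

The matrix $R$ is orthogonal and commutes with $A$. Thus $(A,RB)=(RAR',RB)$ is orthogonally equivalent to $(A,B)$ and belongs to the same class.

Since $R(I-A)=I-A$, every gain $K$ satisfies
$$\det(I-A-RBK)=\det R\cdot\det(I-A-BK)=-\det(I-A-BK).$$
A real matrix $F$ with $\rho(F)<1$ has $\det(I-F)>0$. Hence no gain stabilizes both systems. For a dynamic controller, the same identity holds for the augmented closed-loop matrices, with $R\oplus I$ in place of $R$.

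Let $\mathbb P_1,\mathbb P_2$ be the laws of the data under the two systems. The policy has the same conditional law under both. The chain rule for relative entropy therefore gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=\frac12\sum_{t<N}\mathbb E_1\|2\ell\ell'Bu_t\|^2\le2N\sigma_u^2\|B'\ell\|^2.$$
The event that the output stabilizes the first system has probability at least $1-\delta$ under $\mathbb P_1$ and at most $\delta$ under $\mathbb P_2$. By data processing,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\log\frac1\delta-\frac2e-\frac14\ge\log\frac1{3\delta}.$$
Here we used $2\delta\log\delta\ge-2/e$ and $(1-2\delta)\log(1-\delta)\ge-2\delta(1-2\delta)\ge-1/4$. ∎

### C.2 Proof of Lemma 2

We realize the matrix as multiplication by $z$ on real polynomials modulo $z^{k+m}$, in a basis $\phi_0,\phi_1,\dots$ with $\deg\phi_j=j$. Any such matrix is nilpotent and Hessenberg.

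**Step a) The first $k$ columns.** Define $\phi_0=1$ and $\phi_1,\dots,\phi_k$ by $z\phi_j=\sum_iG_{ij}\phi_i$. Let $G_0$ be the top $k\times k$ block of $G$, with characteristic polynomial $\chi(z)=\prod_i(z-\lambda_i)$. Then $|\lambda_i|\le1$.

The matrix $G_0$ represents multiplication by $z$ modulo $\phi_k$. Hence $\phi_k=\chi/\varpi$, where $\varpi=\prod_jG_{j+1,j}\ge\nu^k$.

**Step b) Faber polynomials.** On $|z|>1$, define
$$\Psi(z)=z\exp\Big(-\frac1m\sum_i\log(1-\lambda_i/z)\Big),\qquad\text{so that}\qquad\Psi^m=\frac{z^{k+m}}{\chi}.$$
Its Laurent coefficients are real. Let $F_j$ be the polynomial part of $\Psi^j$, which is monic of degree $j$. Then
$$z^{k+m}=\chi F_m+\varrho,\qquad\deg\varrho<k.\tag{C.1}$$
The coordinate vector of $\varrho$ in the basis $\phi_0,\dots,\phi_{k-1}$ is $G_0^{k+m}e_0$, of norm at most $1$.

Near infinity, invert $w=\Psi(z)$ as $z=w+\sum_{l\ge0}b_lw^{-l}$. By a change of variables, the coefficient of $z^{-1}$ in $\Psi^j$ is
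$$\frac1{2\pi i}\oint w^j\frac{dz}{dw}\,dw=-jb_j.$$
Multiplying the expansion of $z$ by $\Psi^j$ and taking polynomial parts gives Faber's recurrence
$$zF_j=F_{j+1}+\sum_{l=0}^jb_lF_{j-l}+jb_j.\tag{C.2}$$

Put $\eta=k/(m\varepsilon)$, so that $\eta\le\varepsilon^3/7$. On $|z|=e^\varepsilon$ we have $|\log(1-\lambda_i/z)|\le1/(e^\varepsilon-1)\le1/\varepsilon$. The exponent in the definition of $\Psi$ therefore has modulus at most $\eta$ there. Cauchy's estimate for the coefficient of $z^{-1}$ in $\Psi^l-z^l$ gives
$$l|b_l|\le e^{\varepsilon(l+1)}(e^{l\eta}-1)\le3\eta\,l\,e^{2\varepsilon l}\qquad(l\ge1).\tag{C.3}$$
Also $|b_0|=|\sum_i\lambda_i|/m\le\eta$.

**Step c) The remaining columns.** Set $\theta=e^{3\varepsilon}$ and $\phi_{k+j}=\theta^{-j}\phi_kF_j$. By (C.2), for $0\le j<m$,
$$z\phi_{k+j}=\theta\phi_{k+j+1}+\sum_{l=0}^jb_l\theta^{-l}\phi_{k+j-l}+jb_j\theta^{-j}\phi_k.$$
For $j=m-1$, identity (C.1) replaces the first term on the right by $-\varrho/(\varpi\theta^{m-1})$, modulo $z^{k+m}$. The multiplication matrix is therefore a sum of three parts.

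1. The first consists of $G$ and the subdiagonal entries $\theta$ in the later columns. These occupy disjoint rows and disjoint columns, so this part has norm at most $\theta$.
2. The second is an upper triangular Toeplitz block with entries $b_l\theta^{-l}$, plus one row with entries $jb_j\theta^{-j}$. By (C.3) and $\sum_ll e^{-\varepsilon l}\le\varepsilon^{-2}$, its norm is at most
$$|b_0|+2\sum_{l\ge1}l|b_l|\theta^{-l}\le7\eta/\varepsilon^2\le\varepsilon.$$
3. The third is a single column of norm at most $\nu^{-k}\theta^{-(m-1)}$. This is at most $\varepsilon$, since $3\varepsilon(m-1)\ge k\log(1/\nu)+1/\varepsilon$.

The total norm is at most $e^{3\varepsilon}+2\varepsilon\le e^{5\varepsilon}$. The last two parts affect neither the subdiagonal nor the first $k$ columns. ∎

### C.3 Two Auxiliary Lemmas

To a Hessenberg matrix $T$ with positive subdiagonal entries $a_j=T_{j+1,j}$, associate the vector $y$ defined recursively by
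$$y_0=1,\qquad y_j=a_jy_{j+1}+\sum_{i\le j}T_{ij}y_i.\tag{C.4}$$
It has one entry for each row of $T$. The entries $y_0,\dots,y_k$ depend only on the first $k$ columns.

**Lemma C.1 (Rotation chain).** Let $G$ be given by (7), let $M_1\ge1$, and put $\mu_1=\nu M_1$. Then $[G\ \ f_k]$ is orthogonal. The vector (C.4) of $M_1G$ is
$$y_j=\omega\beta_+^j+(1-\omega)\beta_-^j,$$
where $\beta_+=\beta(M_1,\mu_1)>\beta_->0$, and $\omega\in(0,1]$ is a continuous function of $(M_1,\mu_1)$. If $M_1=1$, then $\omega=1$ and $y'f_k=y_k$.

*Proof.* Each step of (7) rotates the orthonormal pair $(e_{j+1},f_j)$ into $(Ge_j,f_{j+1})$. Orthogonality follows by induction.

Put $\zeta=1/M_1$ and $y_j^*=y'f_j$. Then
$$\zeta y_j=\nu y_{j+1}-\alpha y_j^*,\qquad y_{j+1}^*=\alpha y_{j+1}+\nu y_j^*.$$
Eliminating $y^*$ gives
$$\nu y_{j+2}-(1+\zeta)y_{j+1}+\nu\zeta y_j=0,\qquad y_0=1,\quad y_1=(\zeta+\alpha)/\nu.$$
The characteristic equation is (6) for $(M_1,\mu_1)$, and it has distinct positive roots $\beta_\pm$. Thus $\omega=(y_1-\beta_-)/(\beta_+-\beta_-)$.

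At the point $y_1$, the characteristic polynomial equals $-\alpha(1-\alpha)(1-\zeta)/\nu$. If $M_1>1$, this is negative, so $\beta_-<y_1<\beta_+$. If $M_1=1$, then $y_1=\beta_+$ and $\nu/\beta_+=1-\alpha$, which gives $y_j^*=y_j$ by induction. ∎

**Lemma C.2 (Adding a marginal mode).** Let $T\in\mathbb R^{(n-1)\times(n-1)}$ be Hessenberg with positive subdiagonal, $\|T\|\le M$ and $\rho(T)\le1$. For $\tau>0$, put $d_{-1}=1$ and
$$d_j=1+\tau\sum_{i\le j}y_i^2,\qquad s_j=\frac{\tau y_j^2}{d_{j-1}}.$$
Define
$$\tilde a_j=a_j\sqrt{\frac{1+s_{j+1}}{1+s_j}}\quad(j\le n-3),\qquad\tilde a_{n-2}=|y_{n-2}-y'Te_{n-2}|\,\frac{\sqrt{\tau d_{n-3}}}{d_{n-2}}.$$
Let $2\le\kappa\le n$, and suppose that $\tilde a_j\ge\mu$ for $0\le j\le\kappa-2$. Then achieving (4) on the systems of $\mathscr C^\mu_{n,\kappa}$ with $H=I_n$ requires
$$N\sigma_u^2\ge\frac{d_{\kappa-2}}{2\mu^2}\log\frac1{3\delta}.$$

*Proof.* Let $A=1\oplus T'$ and $\ell=(1,0)$. Then $\|A\|\le M$, $\rho(A)=1$ and $A\ell=A'\ell=\ell$. Put $v_j=(\sqrt\tau\,y_j,e_j)$ for $j\le n-2$. We have
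$$A'v_j=\sum_iT_{ij}v_i+\sqrt\tau\,(y_j-y'Te_j)\,\ell,\tag{C.5}$$
and by (C.4) the last term vanishes for $j\le n-3$.

Let $b=\sqrt\tau\,(y_0,\dots,y_j)'$. The Gram matrix of $v_0,\dots,v_j$ is $I+bb'$, with determinant $d_j$. Consequently
$$\operatorname{dist}(\ell,\operatorname{span}\{v_0,\dots,v_j\})^2=1-b'(I+bb')^{-1}b=1/d_j.\tag{C.6}$$

Orthonormalize $v_0,\dots,v_{n-2},\ell$, in this order, to obtain $q_0,\dots,q_{n-1}$. The determinant formula gives $q_j'v_j=\sqrt{d_j/d_{j-1}}=\sqrt{1+s_j}$. By (C.5) and (C.6),
$$A'q_j\in\operatorname{span}\{q_0,\dots,q_{j+1}\},\qquad|q_{j+1}'A'q_j|=\tilde a_j\qquad(j\le n-2).$$

Set $B=\mu\,[q_{n-1}\ \cdots\ q_{\kappa-1}]$. In the basis $q_{n-1},\dots,q_0$, take the first $n-\kappa+1$ vectors as one block and each remaining vector as its own block. Then $(A,B)$ has the form (5) with $\kappa$ blocks and $B_1=\mu I$. Its subdiagonal blocks are rows of norm $\tilde a_{\kappa-2},\dots,\tilde a_0$. Thus $(A,B,I_n)\in\mathscr C^\mu_{n,\kappa}$.

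By (C.6), $\|B'\ell\|^2=\mu^2/d_{\kappa-2}$. Lemma 1 completes the proof. ∎

### C.4 Proof of Theorem 1

**Part (a).** First let $n=\kappa$. Use (7) with $\nu=\mu$ and $k=\kappa-1$, and set $A=[G\ \ f_k]$, $B=\mu e_0$. For $\kappa=1$ this means $A=1$. The system $(A,B,I_n)$ belongs to the class.

By Lemma C.1, the vector with entries $y_j=\beta(1,\mu)^j$ satisfies $A'y=y$. Since $A$ is orthogonal, also $Ay=y$. For $\ell=y/\|y\|$,
$$\|B'\ell\|^2=\mu^2/\|y\|^2\le\mu^2\beta(1,\mu)^{-(2\kappa-2)},$$
and Lemma 1 gives the claim. For $n>\kappa$, use $I_{n-\kappa}\oplus A$, $\mu I_{n-\kappa}\oplus B$ and $(0,\ell)$ instead.

If $M=1$, parts (b) and (c) follow from part (a). Assume from now on that $M>1$.

**Part (b).** For a constant $C'\ge1$, put
$$\varepsilon=\epsilon/C',\qquad M_1=Me^{-5\varepsilon},\qquad\mu_1=\mu e^\varepsilon,\qquad\nu=\mu_1/M_1.$$
Near $(M,\mu)$, the function $\beta$ is smooth and $\omega$ is continuous. We can thus choose $C'=C'(M,\mu)$ so that, for all $\epsilon\in(0,1]$,
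$$M_1>\max\{1,\mu_1\},\qquad\beta(M_1,\mu_1)\ge e^{-\epsilon/2}\beta(M,\mu),\qquad\omega\ge\omega_0(M,\mu)>0.$$

Apply Lemma 2 to the chain (7) with $k=\kappa-1$ and $m=n-\kappa$. Since $\nu\ge\mu/M$, this is allowed when $n\ge C\kappa/\epsilon^4$ for a suitable $C$. Let $T$ be $M_1$ times the resulting matrix. It is nilpotent of size $n-1$, with $\|T\|\le M$ and $a_0=\dots=a_{\kappa-2}=\mu_1$.

We verify the hypothesis of Lemma C.2 with $\tau=\varepsilon$. For $j\le\kappa-2$,
$$s_0=\tau,\qquad s_{j+1}=\Big(\frac{y_{j+1}}{y_j}\Big)^2\frac{s_j}{1+s_j}.$$
By Lemma C.1 and the Cauchy–Schwarz inequality, the ratios $y_{j+1}/y_j$ are positive and nondecreasing in this range. Since $s\mapsto s/(1+s)$ is increasing, once $s_{j+1}\ge s_j$ holds it continues to hold. At each $j$ we therefore have either $s_{j+1}\ge s_j$ or $s_j\le s_0$. In both cases
$$\tilde a_j\ge\mu_1/\sqrt{1+\varepsilon}\ge\mu.$$
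Finally,
$$d_{\kappa-2}\ge\varepsilon y_{\kappa-2}^2\ge\varepsilon\,\omega_0^2\,e^{-\epsilon\kappa}\beta(M,\mu)^{2\kappa-4}.$$
Lemma C.2 gives the claim.

**Part (c).** Here the appended states must also be robustly coupled. Choose $\mu_1\in(\max\{1,\mu\},M)$ so close to $M$ that
$$\tau\triangleq\frac{M^2-\mu_1^2}{(\mu_1-1)^2}\qquad\text{satisfies}\qquad\frac{\mu_1}{\sqrt{1+\tau}}\ge\mu.$$

Let $T$ be any Hessenberg matrix of size $n-1$ with $\|T\|\le M$ and all $a_j\ge\mu_1$. For $j\le n-3$ we have $\sum_{i\le j}T_{ij}^2\le M^2-\mu_1^2$, so (C.4) gives
$$\mu_1|y_{j+1}|\le|y_j|+\sqrt{M^2-\mu_1^2}\,\Big(\sum_{i\le j}y_i^2\Big)^{1/2}.$$
Multiplying by $\sqrt{\tau/d_j}$ yields
$$\mu_1\sqrt{s_{j+1}}\le\sqrt{s_j}+(\mu_1-1)\sqrt\tau.$$
By induction, all $s_j\le\tau$. Hence $\tilde a_j\ge\mu$ for every $j\le n-3$, and Lemma C.2 applies for each $\kappa\le n-1$, provided $\rho(T)\le1$.

Fix $\varepsilon\in(0,1]$ with $M_1=Me^{-5\varepsilon}>\mu_1$, and put
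$$\nu=\mu_1/M_1,\qquad C''=1+7(1+\log(1/\nu))/\varepsilon^4,\qquad k=\lfloor\kappa/C''\rfloor.$$
If $k\ge1$, then $k\le\kappa-2$ and $m=n-1-k\ge(C''-1)k$. Let $T$ be $M_1$ times the continuation of (7) given by Lemma 2. It has the properties required above, and
$$d_{\kappa-2}\ge\tau y_k^2\ge\tau\omega^2\beta(M_1,\mu_1)^{2k},\qquad\beta(M_1,\mu_1)>1.$$
If $k=0$, then $\kappa<C''$. In that case take $T$ to be $M_1$ times the nilpotent shift, and use $d_{\kappa-2}\ge1$. All constants depend only on $M$ and $\mu$. ∎

### C.5 A Single-Input Example with Strong Coupling

Let $n=\kappa\ge3$, $\mu\le\sqrt2$ and $M\ge6$. Start from the lower bidiagonal matrix of size $n-1$ with diagonal $-1$ and subdiagonal $\sqrt2$. Obtain $T$ by replacing its last $2\times2$ diagonal block with
$$\begin{bmatrix}1&-2\\2&-3\end{bmatrix}.$$
All eigenvalues of $T$ equal $-1$, and $\|T\|\le3\sqrt2+\sqrt2<6$.

Recursion (C.4) gives $y_j=2^{j/2}$ for $j\le n-3$ and $y_{n-2}=0$. With $\tau=1$, we get $d_j=2^{j+1}$ and $s_j=1$ for $j\le n-3$, while $s_{n-2}=0$ and $d_{n-2}=2^{n-2}$. Every $\tilde a_j$ equals $\sqrt2$. By Lemma C.2,
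$$N\sigma_u^2\ge\frac{2^{n-3}}{\mu^2}\log\frac1{3\delta}.$$

## Appendix D. Upper Bounds for Stabilization

We use the notation of Theorem 2, together with
$$z_t=(x_t,u_t),\qquad\Theta=[A\ \ B],\qquad\Lambda=\Gamma_L\oplus I_p,\qquad\bar\sigma^2=\sigma_u^2/p,\qquad\gamma=1+1/L.$$

### D.1 Algorithm

Apply independent inputs $u_t\sim\mathcal N(0,\bar\sigma^2I_p)$, and compute
$$\Sigma=\sum_{t<N}z_tz_t',\qquad\hat\Theta=\Big(\sum_{t<N}x_{t+1}z_t'\Big)\Sigma^{-1}.$$
Return the optimal gain $\hat K_N$ of the deterministic problem
$$\min\ \sum_{t\ge0}\gamma^t\|z_t\|^2_{\Sigma^{-1}}\qquad\text{subject to}\qquad x_{t+1}=\hat\Theta z_t.\tag{D.1}$$
If $\Sigma$ is singular, or if the value is infinite for some initial state, return zero.

### D.2 System Identification Analysis

**Lemma D.1.** Let $\Omega=n(n\log N+\log(1/\delta))$. There is a universal constant $C_1$ such that, if $N\ge C_1L\Omega$ and $N\ge g^2/\bar\sigma^2$, then with probability at least $1-\delta$
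$$\Sigma\succeq\frac{N\bar\sigma^2}{32L}\Lambda,\qquad\hat\Theta-\Theta=HE\Sigma^{-1/2}\quad\text{with}\quad\|E\|^2\le C_1\Omega.$$

*Proof.* All constants in $O(\cdot)$ are universal. Put $\tilde z_t=\bar\sigma^{-1}\Lambda^{-1/2}z_t$.

**Step a) Polynomial growth.** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Let $\varrho_j$ be the remainder of $z^j$ modulo the characteristic polynomial of $A$. Newton's interpolation formula gives
$$\varrho_j(z)=\sum_{i<n}c_{j,i}\prod_{l\le i}(z-\lambda_l),$$
where the divided difference $c_{j,i}$ is a sum of $\binom ji$ monomials in $\lambda_1,\dots,\lambda_{i+1}$. On the unit circle, therefore,
$$|\varrho_j|\le\sum_{i<n}\binom ji2^i\le(2j+1)^n.$$
Since $A^j=\varrho_j(A)$ and $L\ge n$, Parseval's identity and (A.1) give $\|\Gamma_L^{-1/2}A^jB\|\le(2j+1)^n$.

For a unit vector $w$, write $Hw=\sum_{i<k}A^iBv_i$ with $\sum_i\|v_i\|^2\le g^2$. It follows that $\|\Gamma_L^{-1/2}A^jH\|\le\sqrt k\,g\,(4N)^n$ for $j<N$. Since $n$, $k$ and $g^2/\bar\sigma^2$ are at most $N$,
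$$\mathbb E\|\tilde z_t\|^2\le p+Nn(4N)^{2n}(1+kg^2/\bar\sigma^2)\le N^{O(n)}\qquad(t<N).\tag{D.2}$$

**Step b) Fresh excitation.** Let $J=\lfloor N/(L+1)\rfloor\ge N/(4L)$ and $t_i=i(L+1)-1$ for $1\le i\le J$. Write $\tilde z_{t_i}=\xi_i+\eta_i$, where $\eta_i$ is the contribution of $u_{t_i-L},\dots,u_{t_i}$. By the choice of $\Lambda$, the $\eta_i$ are independent $\mathcal N(0,I_{n+p})$ vectors.

Let $\mathcal F_i$ be generated by all disturbances and by the inputs up to time $t_i$, with $t_0=-1$. Then $\xi_i$ is $\mathcal F_{i-1}$-measurable and $\eta_i$ is independent of $\mathcal F_{i-1}$. In particular, $\mathbb E\|\xi_i\|^2\le\mathbb E\|\tilde z_{t_i}\|^2$.

Put $\tilde\Sigma=\sum_t\tilde z_t\tilde z_t'$ and $V=I+\sum_i\xi_i\xi_i'$. By (D.2) and Markov's inequality, both $\log\det(I+\tilde\Sigma)$ and $\log\det V$ are $O(\Omega)$ with probability at least $1-\delta/4$.

Now apply (A.3) to $(\tilde z_t,w_t)$ with the natural filtration, (A.3) to $(\xi_i,\eta_i)$, and the Gaussian singular value bound. Allow failure probability $\delta/4$ for each. For large $C_1$, with probability at least $1-\delta$,
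$$\Big\|(I+\tilde\Sigma)^{-1/2}\sum_t\tilde z_tw_t'\Big\|^2=O(\Omega),\qquad b^2\triangleq\Big\|V^{-1/2}\sum_i\xi_i\eta_i'\Big\|^2=O(\Omega),\qquad\sum_i\eta_i\eta_i'\succeq\frac J4I.$$

**Step c) Conclusion.** On this event, for large $C_1$, every unit vector $a$ satisfies
$$a'\tilde\Sigma a\ge\sum_i(a'\xi_i+a'\eta_i)^2\ge\|a\|_V^2-1-2b\|a\|_V+\frac J4\ge\frac J4-1-b^2\ge\frac J8\ge1.$$
This proves the bound on $\Sigma$, and it shows that $I+\tilde\Sigma\preceq2\tilde\Sigma$. The error identity holds with $E=(\sum_tw_tz_t')\Sigma^{-1/2}$, and
$$\|E\|^2=\Big\|\tilde\Sigma^{-1/2}\sum_t\tilde z_tw_t'\Big\|^2=O(\Omega).\qquad∎$$

### D.3 Cost of Removing a Disturbance

For a non-explosive system, a state that can be reached cheaply can also be driven to zero cheaply, over a polynomially longer horizon.

**Lemma D.2.** For every unit vector $w$, the noiseless system has a trajectory that starts at $Hw$, vanishes from time $L$ on, and satisfies $\sum_t\|z_t\|^2_{\Lambda^{-1}}\le e^4Lg^2$.

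*Proof.* We use an explicit substitute for the polynomials of Halász (1983). Let $m=\lceil n\log2n\rceil$, $a=1-1/n$ and
$$q(y)=(1-y)\frac{1-(ay)^m}{1-ay}.$$
This is a polynomial of degree at most $m$, with $q(0)=1$ and $q(1)=0$. On the closed unit disk,
$$|q|\le\frac2{1+a}(1+a^m)\le(1+1/n)^2.$$

With $\lambda_i$ the eigenvalues of $A$, define the real polynomial
$$f(y)=\prod_{i=1}^nq(\lambda_i^ky^k)=\sum_{j=0}^{L-k}f_jy^j.$$
Then $f\equiv1$ modulo $y^k$, and $|f|\le e^2$ on the unit circle. Each polynomial $z^{km}q(\lambda_i^kz^{-k})$ is divisible by $z-\lambda_i$. By the Cayley–Hamilton theorem,
$$\sum_jf_jA^{L-k-j}=0.\tag{D.3}$$

By (A.1), there are inputs $v_0,\dots,v_{k-1}$ of energy at most $g^2$ that move the state from $0$ to $Hw$. Define $u_0,\dots,u_{L-1}$ by
$$\sum_tu_ty^t=f(y)\sum_{i<k}v_iy^i.$$
By Parseval's identity, $\sum_t\|u_t\|^2\le e^4g^2$.

Apply these inputs from the zero state, followed by zero inputs. The first $k$ of them agree with the $v_i$, so $x_k=Hw$. By (D.3),
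$$x_L=\Big(\sum_jf_jA^{L-k-j}\Big)\sum_{i<k}A^{k-1-i}Bv_i=0.$$
By (A.1), every state on the way satisfies $\|x_t\|^2_{\Gamma_L^{-1}}\le e^4g^2$. The part of the trajectory from time $k$ on thus has cost at most $(L-k+1)e^4g^2$. ∎

### D.4 Sensitivity of Stabilization

**Lemma D.3.** Suppose that $\hat\Theta-\Theta=HE\Sigma^{-1/2}$ and $\Sigma\succeq s\Lambda$, where $s>0$ and $s\ge8e^6L^2g^2\|E\|^2$. Then $\rho(A+B\hat K_N)<1$.

*Proof.* Let $P$ and $K$ solve the weighted LQR problem for the true system, with weight $\Sigma^{-1}$ and factor $\gamma^2$. They exist by controllability. Lemma D.2 and $\gamma^{2L}\le e^2$ give $\|H'PH\|\le e^6Lg^2/s$. Hence, for every $z$,
$$\|(\hat\Theta-\Theta)z\|_P^2\le\frac1{8L}\|z\|^2_{\Sigma^{-1}}.\tag{D.4}$$

We use the inequality $\|a+b\|^2\le\gamma\|a\|^2+(L+1)\|b\|^2$ twice. First let $z=(x,Kx)$. By (A.2), (D.4) and $\gamma(L+1)\le4L$,
$$\gamma\|\hat\Theta z\|_P^2\le\gamma^2\|\Theta z\|_P^2+\tfrac12\|z\|^2_{\Sigma^{-1}}=\|x\|_P^2-\tfrac12\|z\|^2_{\Sigma^{-1}}.$$
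Multiply by $\gamma^t$ and sum along the estimated closed loop. This shows that $K$ has cost at most $2\|x_0\|_P^2$ in (D.1). That problem therefore has finite value, and its value matrix satisfies $0\prec\hat P\preceq2P$.

Now let $z=(x,\hat K_Nx)$. By (D.4), $\hat P\preceq2P$, and (A.2) for the estimated system,
$$\|\Theta z\|^2_{\hat P}\le\gamma\|\hat\Theta z\|^2_{\hat P}+\frac{L+1}{4L}\|z\|^2_{\Sigma^{-1}}\le\|x\|^2_{\hat P}-\tfrac12\|z\|^2_{\Sigma^{-1}}.$$
Thus $\hat P$ is a strict Lyapunov matrix for $A+B\hat K_N$. ∎

### D.5 Proof of Theorems 2 and 3

For large $C_0$, condition (8) implies the hypotheses of Lemma D.1. It also implies
$$\frac{N\bar\sigma^2}{32L}\ge8e^6L^2g^2C_1\Omega.$$
On the event of Lemma D.1, Lemma D.3 then applies with $s=N\bar\sigma^2/(32L)$. This proves Theorem 2.

For Theorem 3, run the algorithm with $k=n$. Since $\Gamma_n\succeq\Gamma_\kappa$, Theorem B.1 gives $g^2\le36M^2\kappa^2\beta^{2\kappa}$ on the whole class. Condition (8) therefore follows from
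$$N\ge a\,(n\log N+\log(1/\delta)),\qquad a=36C_0n^4L^3X.$$
This holds once $N\ge\max\{4an\log(4an),\,2a\log(1/\delta)\}$. Since $L=O(n^3\log2n)$, that threshold is at most $\mathrm{poly}(n)\,X\log(2X/\delta)$. ∎
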